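# CAPACITATED NETWORK DESIGN WITH A COMMON SOURCE: FOUR COMMODITIES ARE POLYNOMIAL, FIVE ARE NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider network design with a single batch size $C$, nonnegative batch costs, splittable flows and no flow costs. We ask how many commodities with a common source can be handled in polynomial time, and show that the answer is four, unless P = NP. More generally, consider one flow with at most $p$ terminals (sources and sinks), at most $q$ of which have a supply or demand that is not a multiple of $C$. Fix $p$ and $q$. If $p\le5$ or $q\le3$, we give a polynomial algorithm and an exact linear programming formulation of polynomial size, for directed and undirected graphs. If $p\ge6$ and $q\ge4$, the problem is strongly NP-hard, and exact formulations need $2^{\Omega(n^{1/3})}$ inequalities on some $n$-node graphs. These lower bounds hold for undirected graphs with one source and $C=2$. The threshold comes from a structural fact: in an optimal solution the partly used batches form alternating paths, and one such path can pass two full batches to another only if there are six terminals.

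*Key words and phrases:* capacitated network design, network loading, single source, extended formulations

## 1 Introduction

This paper concerns capacitated network design, or network loading, with few sources and sinks. For one source and one sink it is a shortest path problem (Magnanti and Mirchandani [9]). Magnanti, Mirchandani and Vachani [10] describe the convex hull for three node networks. Sastry [14] considered two commodities. He proposed that almost all batches can be sent on shortest paths, and derived an algorithm and a linear programming formulation from this principle. We ask how far such a programme can be carried when the commodities share a source, the setting of the link installation problem of Salman et al. [13]. Our proofs do not use the results of [14], for a reason given in Section 6.

One might expect every fixed number of commodities to be tractable. This is so for Steiner trees (Dreyfus and Wagner [3]), for uncapacitated design without flow costs (Ng et al. [11]), and for single commodity flows with concave costs and a fixed number of terminals (Erickson, Monma and Veinott [4]). The hardness results of Chopra, Gilboa and Sastry [2] for one source and sink need flow costs or a second batch size. We show that, with neither of these, the shortest path principle stops at two commodities, while polynomial solvability continues to four and stops there.

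Commodities with a common source can be combined into one flow. We therefore study the following *batch transshipment* problem. We are given a directed graph $G=(N,A)$ with $n$ nodes, costs $w_{ij}\ge0$, a batch size $C$, and integer net demands $b_j$ that sum to zero. All numbers are written in binary.

**Problem BT**

$$\text{Min}\sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\begin{aligned}\sum_i(x_{ij}-x_{ji})&=b_j &&j\in N\\ x_{ij}&\le Cy_{ij} &&(i,j)\in A\\ x,y&\ge0;\ y\text{ integer.}\end{aligned}$$

In the undirected version an edge has one variable $y_{ij}$, and $x_{ij}+x_{ji}\le Cy_{ij}$. Opposite flows can be cancelled, so this version is obtained by replacing each edge by two arcs and adding their $y$ values.

Node $j$ is a *terminal* if $b_j\ne0$, and a *fractional terminal* if $b_j$ is not a multiple of $C$. Let $T$ be the set of terminals, $p=|T|$, and $q$ the number of fractional terminals. With $k$ commodities and a common source, $p\le k+1$. An *exact formulation* is a linear system whose projection on the $y$ variables is the convex hull $P(G,b)$ of the feasible vectors $y$.

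Section 2 characterizes optimal solutions. For $p\le5$ or $q\le3$, Section 3 gives an algorithm and Section 4 an exact formulation, both polynomial for fixed $p$. Section 5 proves the lower bounds for $p=6$ and $q=4$. Section 6 discusses related problems, and Section 7 concludes.

## 2 Characterizing Optimal Solutions

From now on we measure flow in batches, so that $C=1$ and $b$ is rational. We write $b(X)=\sum_{j\in X}b_j$, and assume that the instance is feasible and $T\neq\emptyset$.

Let $a(i,j)$ be the shortest distance from $i$ to $j$. If $i\neq j$ and this distance is finite, a *cable* $(i,j)$ is an arc of capacity one and cost $a(i,j)$. A *design* is a multiset of cables that can carry a flow with net demands $b$. Laying each cable along a shortest path turns a design into a solution of **BT** of the same cost. Conversely, a solution of **BT** gives a design of no greater cost.

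Throughout this section, $D$ is a minimum cost design with as few cables as possible. A cable is *full* if it carries one unit, and *partial* otherwise. We fix a flow $x$ in $D$ with as few partial cables as possible.

A *merge node* meets exactly three cables: two partial cables enter it and one full cable leaves. A *split node* is defined by reversing these directions. These are special cases of the junction nodes of [14]. The first lemma uses the usual extreme flow argument; compare [2] and the free cycles of [14].

**Lemma 1** *Every cable has positive flow, and no node has an entering and a leaving cable with equal flow. The partial cables form a forest $F$ whose leaves are fractional terminals. A nonterminal node that meets a cable is a merge node, a split node, or has degree at least three in $F$.*

**Proof**
A cable that is empty in some feasible flow could be deleted. Cables $(i,j)$ and $(j,k)$ with equal flow could be replaced by $(i,k)$, or by nothing if $i=k$. Both changes contradict the choice of $D$.

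If the partial cables contained a cycle, ignoring directions, we could push flow around it until one of them became empty or full. This contradicts the choice of $D$ or of $x$. The net inflow at a leaf of $F$ is not an integer, so the leaf is a fractional terminal.

Let $j$ be a nonterminal node. Its full cables all enter or all leave. Hence, if it has no partial cable, it has no cable at all. Suppose it has two partial cables. Their net inflow is an integer. If one entered and the other left, they would have equal flow. So both enter or both leave, their flows sum to one, and exactly one full cable balances them. □

A *key node* is a terminal or a node of degree at least three in $F$. Since $F$ has at most $p$ leaves, there are at most $2p$ key nodes. They divide $F$ into fewer than $2p$ paths, which we call *zigzags*. The ends of a zigzag are key nodes, and its inner nodes are alternately merge and split nodes.

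Read each zigzag $Z$ from one end to the other. By Lemma 1 there is a number $\theta\in(0,1)$, the *value* of $Z$, such that its forward cables carry $\theta$ and its backward cables carry $1-\theta$. Reading $Z$ the other way replaces $\theta$ by $1-\theta$.

Delete a cable of $Z$, and let $S$ be the component of the remaining forest that contains the last node of $Z$. Every other cable entering or leaving $S$ is full, so $\theta\equiv b(S)\pmod 1$. Thus $\theta$ belongs to the set $\Theta$ of fractional parts of the numbers $b(S)$, $S\subseteq T$. Note that $|\Theta|\le2^q$.

A *link* is a full cable whose two ends are inner nodes of zigzags. It runs from a merge node to a split node, and distinct links have no common end. We shall bound the number of links by uncrossing tight cuts, a standard technique (see Lovász [8]).

Let $\rho(X)$ be the number of cables entering $X\subseteq N$. The *slack* of $X$ is

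$$\sigma(X)=\rho(X)-b(X)=\sum_{e\text{ enters }X}(1-x_e)+\sum_{e\text{ leaves }X}x_e. \tag{1}$$

Call $X$ *tight* if $\sigma(X)<1$. By (1), **no full cable leaves a tight set**. Gale's theorem [5] states that a set of cables can carry the required flow if and only if $\rho(X)\ge b(X)$ for all $X$. Since no cable can be deleted from $D$, **every cable enters a tight set**.

Counting cables gives

$$\sigma(X)+\sigma(Y)=\sigma(X\cap Y)+\sigma(X\cup Y)+\gamma(X,Y), \tag{2}$$

where $\gamma(X,Y)$ is the number of cables between $X\setminus Y$ and $Y\setminus X$, in either direction. In particular, if $X$ and $Y$ are tight, then at least one of $X\cap Y$ and $X\cup Y$ is tight.

The *trace* of $X$ on a zigzag $Z$ is the set of nodes of $Z$, including its ends, that lie in $X$. A *prefix* or *suffix* of $Z$ is always understood to be nonempty and proper. For an inner node $v$, let $Z_{<v}$ be the set of nodes before $v$, and define $Z_{\le v}$, $Z_{\ge v}$ and $Z_{>v}$ likewise.

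**Lemma 2** *Let $Z$ be a zigzag of value $\theta$.*

*(i) The trace of a tight set on $Z$ is empty, all of $Z$, a prefix or a suffix. The cables of $Z$ contribute $\theta$ to (1) for a prefix, and $1-\theta$ for a suffix.*

*(ii) If $v$ is a merge node of $Z$, there are tight sets $X,Y$ with traces $Z_{\le v},Z_{\ge v}$. For any such pair, $X\cap Y$ contains a terminal. If $v$ is a split node of $Z$, there are tight sets $X,Y$ with traces $Z_{<v},Z_{>v}$. For any such pair, $N\setminus(X\cup Y)$ contains a terminal.*

*(iii) Let $X,Y$ be tight sets whose traces are a prefix and a suffix. If the traces are disjoint, then $X\cap Y$ is tight. If they cover $Z$, then $X\cup Y$ is tight. In either case, both $X\setminus Y$ and $Y\setminus X$ contain a fractional terminal.*

**Proof**
(i) Walk along $Z$. A step out of $X$ uses either a forward cable that leaves $X$ with flow $\theta$, or a backward cable that enters $X$ with flow $1-\theta$. Both contribute $\theta$ to (1). Similarly, a step into $X$ contributes $1-\theta$. Hence any set whose boundary is crossed twice by $Z$ has slack at least one.

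(ii) Each of the two partial cables at $v$ enters a tight set, and (i) determines the trace of that set. Given $X$ and $Y$, let $W=X\cap Y$ if $v$ is a merge node, and $W=X\cup Y$ if it is a split node. Both partial cables at $v$ enter $W$, and $\sigma(W)<2$ by (2). Therefore $b(W)>0$, and both $W$ and its complement contain a terminal.

(iii) Suppose the traces are disjoint. If they are adjacent on $Z$, then $\gamma(X,Y)\ge1$. Otherwise $Z$ crosses the boundary of $X\cup Y$ twice, and $\sigma(X\cup Y)\ge1$. In both cases (2) gives

$$\sigma(X\cap Y)\le\sigma(X)+\sigma(Y)-1<\min\{\sigma(X),\sigma(Y)\}.$$

So $X\cap Y$ is tight. Also $\sigma(X)-\sigma(X\cap Y)$ lies strictly between 0 and 1, and is congruent to $-b(X\setminus Y)$ modulo one. Hence $X\setminus Y$ contains a fractional terminal, and by symmetry so does $Y\setminus X$.

If the traces cover $Z$, then either they are adjacent or $Z$ crosses the boundary of $X\cap Y$ twice. Now $\sigma(X\cup Y)<\min\{\sigma(X),\sigma(Y)\}$, and the same argument applies. □

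The next lemma is the source of the threshold.

**Lemma 3** *No link has both ends on the same zigzag. If two links run from a zigzag $Z$ to a zigzag $Z'$, then $p\ge6$ and $q\ge4$.*

**Proof**
Suppose a link $(u,v)$ has both ends on one zigzag. One of the two tight sets that Lemma 2(ii) gives at the merge node $u$ omits $v$. The link leaves this set, which is impossible.

Now suppose two links run from $Z$ to $Z'$, and let $\theta,\theta'$ be the values of these zigzags. Reversing all arcs and cables and negating $b$ exchanges the roles of $Z$ and $Z'$, and preserves $p$ and $q$. We may also read either zigzag in the other direction. So we may assume that $\theta$ is the smallest of $\theta,1-\theta,\theta',1-\theta'$.

A suffix of $Z$ then contributes $1-\theta$ to (1), and a prefix or suffix of $Z'$ contributes at least $\theta$. This proves:

> (∗) If the trace of a tight set on $Z$ is a suffix, then its trace on $Z'$ is empty or all of $Z'$.

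In the rest of the proof, "link" means one of the two given links.

*Step 1. Let $Y$ be tight, with a prefix or suffix as its trace on $Z'$. If $Y$ omits the head of a link, then some tight set has the same trace on $Z'$ and is disjoint from $Z$.*

The set $Y$ also omits the tail $r$ of that link. By (∗), its trace on $Z$ is either empty, and we are done, or a prefix ending before $r$. Take a tight set $X$ with trace $Z_{\ge r}$. It contains the head of the link, so by (∗) it contains $Z'$. The traces of $X$ and $Y$ on $Z$ are disjoint. By Lemma 2(iii), $X\cap Y$ is the required set.

*Step 2. Let $X$ be tight, with a prefix or suffix as its trace on $Z$. If $X$ contains the tail of a link, then some tight set has the same trace on $Z$ and contains $Z'$.*

The set $X$ also contains the head $r'$ of that link. Suppose $X$ does not contain $Z'$. Its trace on $Z'$ is then a prefix or suffix containing $r'$. By Lemma 2(ii) and Step 1, there is a tight set $Y$, disjoint from $Z$, whose trace on $Z'$ is $Z'_{>r'}$ in the first case and $Z'_{<r'}$ in the second. The traces of $X$ and $Y$ cover $Z'$. By Lemma 2(iii), $X\cup Y$ is the required set.

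*Step 3. Finding six terminals.*

Choose a split node $u$ of $Z$ between the tails of the two links, and a merge node $v$ of $Z'$ between their heads. By Lemma 2(ii) and Steps 1 and 2, there are tight sets with the following traces.

| Set | Trace on $Z$ | Trace on $Z'$ |
|---|---|---|
| $X_1$ | $Z_{<u}$ | $Z'$ |
| $X_2$ | $Z_{>u}$ | $Z'$ |
| $Y_1$ | empty | $Z'_{\le v}$ |
| $Y_2$ | empty | $Z'_{\ge v}$ |

Among the tight sets with these traces, choose each $X_i$ maximal and each $Y_j$ minimal under inclusion. The set $X_i\cup Y_j$ has the same two traces as $X_i$, and $X_i\cap Y_j$ has the same two traces as $Y_j$. At least one of them is tight, so $Y_j\subseteq X_i$. Consequently the six sets

$$X_1\setminus X_2,\quad X_2\setminus X_1,\quad Y_1\setminus Y_2,\quad Y_2\setminus Y_1,\quad Y_1\cap Y_2,\quad N\setminus(X_1\cup X_2)$$

are pairwise disjoint. Each of the first four contains a fractional terminal by Lemma 2(iii). Each of the last two contains a terminal by Lemma 2(ii). □

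**Theorem 1** *The optimal design $D$ has the following properties.*

*(i) If $p\le3$, all but at most eleven cables are full and join two terminals.*

*(ii) If $p\le5$ or $q\le3$, there is a set $K\supseteq T$ of at most $\kappa=10p^2$ nodes that contains the key nodes and divides the zigzags into fewer than $\kappa$ paths. The full cable at each inner node of these paths has its other end in $K$. All other full cables have both ends in $K$.*

**Proof**
(i) Suppose a zigzag $Z$ has two inner nodes. Read it so that some merge node $v$ immediately precedes a split node $u$. Take tight sets $X,Y,Y'$ with traces $Z_{\le v}=Z_{<u}$, $Z_{\ge v}$ and $Z_{>u}$. Apply Lemma 2 to the pairs $X,Y$ and $X,Y'$. It gives a terminal in each of the disjoint sets

$$X\setminus Y,\quad X\cap Y,\quad Y'\setminus X,\quad N\setminus(X\cup Y'),$$

which contradicts $p\le3$. So every zigzag has at most one inner node.

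There are at most three zigzags. There is at most one nonterminal key node, and it has degree three in $F$. This gives at most six partial cables, three full cables at inner nodes, and two full cables at the nonterminal key node.

(ii) By Lemma 3, each ordered pair of zigzags has at most one link, so there are fewer than $4p^2$ links. Let $K$ consist of the key nodes and the ends of the links. Then $|K|\le2p+8p^2\le\kappa$. The resulting paths form a forest on $K$, so there are fewer than $\kappa$ of them. A full cable with both ends outside $K$ would be a link, so there is no such cable. □

Part (i) is a shortest path principle for two commodities with a common source. The following example shows that nothing like it holds for three.

**Example 1**

Let $h\ge1$ and $M=4h+3$. Take an undirected path

$$U:\quad t_1,\ \alpha_0,\ \beta_1,\ \alpha_1,\ \dots,\ \beta_h,\ \alpha_h,\ t_2$$

with $2h+2$ edges of cost one. Join a source $s$ to every $\alpha_i$, and every $\beta_i$ to a sink $t_3$, by *long* edges of cost $M$. Add a path $s,\alpha^*,\beta^*,t_3$ with edge costs $M,1/2,M$. This is the unique shortest path from $s$ to $t_3$. The demands at $t_1,t_2,t_3$ are $1/2,1/2,h$.

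Send one unit from $s$ to each $\alpha_i$, split it equally between the two neighbours on $U$, and send one unit from each $\beta_i$ to $t_3$. This costs $(2h+1)M+2h+2$.

The cuts around $s$ and $t_3$ need $h+1$ and $h$ long batches, and an optimal solution can afford no more. Thus all long edges have integer flow. The edges with noninteger flow must then connect $t_1$ to $t_2$, so all of $U$ is bought. Nothing is left to pay for $(\alpha^*,\beta^*)$. Hence no optimal solution sends any flow along the shortest path to $t_3$, however large $h$ is.

## 3 Algorithm

Example 1 shows that zigzags can be long, so we cannot enumerate them. Theorem 1(ii) allows us to build them one cable at a time, while recording only the flow exchanged with $K$.

Given $K$ and $\theta\in\Theta$, there are two kinds of *step* from a node $i$ to a node $j$.

* A *forward step* buys the cable $(i,j)$ and puts flow $\theta$ on it.
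* A *backward step* chooses $k,k'\in K$. It buys the cables $(k,j)$, $(j,i)$, $(i,k')$ and puts flows $1$, $1-\theta$, $1$ on them.

A cable whose two ends coincide is omitted. A step is allowed only if its cables exist, and its cost is the total cost of these cables. Both kinds of step have the net effect of moving $\theta$ units from $i$ to $j$. A backward step also moves one unit from $k$ to $k'$.

Let $\chi_j$ be the unit vector of node $j$. A *frame* $f$ consists of

* a set $K\supseteq T$ with $|K|\le\kappa$,
* triples $(u_r,v_r,\theta_r)\in K\times K\times\Theta$ for $r=1,\dots,\kappa$, and
* a vector $z\in\{-n,\dots,n\}^K$,

such that the vector

$$b^f=b-z-\sum_r\theta_r(\chi_{v_r}-\chi_{u_r})$$

is integral.

A *plan* for $f$ gives, for each $r$, a possibly empty sequence of steps of value $\theta_r$ leading from $u_r$ to $v_r$. It has at most $n$ steps in all, and the vectors $\chi_{k'}-\chi_k$ of its backward steps must sum to $z$. Nodes may be repeated. The flow of a plan has net demands $b-b^f$.

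Plans correspond to paths in an acyclic network $R_f$. A state $(r,i,\ell,z')$ records the current sequence, the current node, the number of steps taken, and the partial sum of the vectors $\chi_{k'}-\chi_k$. The initial state is $(1,u_1,0,0)$. Each step is a transition with the cost of that step. Transitions of cost zero lead from $(r,v_r,\ell,z')$ to $(r+1,u_{r+1},\ell,z')$ for $r<\kappa$, and from $(\kappa,v_\kappa,\ell,z)$ to a final state.

Let $\pi_f$ be the length of a shortest path from the initial to the final state. Let $\tau_f$ be the minimum of $\sum w_{ij}g_{ij}$ over nonnegative flows $g$ in $G$ with net demands $b^f$. Either number is infinite if the corresponding problem is infeasible.

**Theorem 2** *If $p\le5$ or $q\le3$, the optimal cost of **BT** is*

$$OPT=\min_f\,(\pi_f+\tau_f).$$

*An optimal solution can be found in time $n^{O(p^2)}$ times a polynomial in the input length.*

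**Proof**
Since $b^f$ is integral, a finite $\tau_f$ is attained by an integral flow. Buy the cables of a cheapest plan, and one batch for each unit of this flow on each arc. Together these carry the demands $b$. Hence $OPT\le\pi_f+\tau_f$ for every $f$.

Conversely, take $D$ and $K$ as in Theorem 1(ii), and read each of the paths as a sequence of steps. Every inner node meets exactly one backward cable of its path, and we charge its full cable to that step. The tail of a backward cable, if inner, is a split node and is fed from $K$. Its head, if inner, is a merge node and sends one unit to $K$. If the tail $j$ or the head $i$ is itself in $K$, take $k=j$ or $k'=i$ respectively.

There are fewer than $n$ steps, because $F$ is a forest. Pad the list of triples with empty sequences. The remaining cables are full, so they give an integral flow with net demands $b^f$. Thus $f$ is a frame, and $\pi_f+\tau_f\le OPT$.

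Under either hypothesis $q\le5$, so $|\Theta|\le32$. The number of frames and the size of each $R_f$ are therefore $n^{O(\kappa)}$. Each frame requires one shortest path computation and one minimum cost flow computation. □

## 4 An Exact Formulation

We combine the frames by the disjunctive construction of Balas [1]. For a transition $\eta$ of $R_f$, let $c_{ij}(\eta)$ be the number of cables $(i,j)$ that it buys. All variables and flows below are nonnegative.

**Reformulation BT(R)**

$$\text{Min}\sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

1. $\sum_f\lambda_f=1$.
2. For each frame $f$, $\xi^f$ is a flow of value $\lambda_f$ from the initial to the final state of $R_f$.
3. For each frame $f$, $g^f$ is a flow in $G$ with net demands $\lambda_fb^f$.
4. For each possible cable $(i,j)$, $e^{ij}$ is a flow in $G$ from $i$ to $j$ of value $\sum_f\sum_\eta c_{ij}(\eta)\xi^f_\eta$.
5. $y\ge\sum_fg^f+\sum_{i,j}e^{ij}$.

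These constraints are linear and do not depend on $w$.

**Theorem 3** *If $p\le5$ or $q\le3$, then **BT(R)** is an exact formulation with $n^{O(p^2)}$ variables and constraints.*

**Proof**
Fix $w\ge0$. It is optimal to take equality in constraint 5 and to send each $e^{ij}$ along a shortest path. Each transition is then charged exactly its cost in $R_f$. For fixed $\lambda$, the minimum cost is therefore $\sum_{f:\lambda_f>0}\lambda_f(\pi_f+\tau_f)$. By Theorem 2, the optimal value of the linear program is $OPT$.

The projection of **BT(R)** and $P(G,b)$ are both polyhedra in the nonnegative orthant, and both are closed under increasing coordinates. They have the same minimum for every $w\ge0$, so they are equal. The size bound follows as in Theorem 2. □

## 5 Six Terminals

With six terminals, one zigzag can feed another through many links. We use the first zigzag to supply each vertex of a graph exactly once, and the second to choose a walk in that graph.

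**Theorem 4** *Problem **BT** is strongly NP-hard on undirected graphs with $C=2$, one source, and five sinks, four of which have demand one and the fifth an even demand. Moreover, there are such instances on $n$ nodes, for infinitely many $n$, whose exact formulations all have $2^{\Omega(n^{1/3})}$ inequalities.*

**Proof**
We continue to measure flow in batches. Let $H$ be an instance of the Hamiltonian path problem with vertices $1,\dots,h$, where $h\ge4$. Put $M=4h+3$.

The *upper graph* is the path $U$ of Example 1. The *lower graph* has the following nodes:

* $t_3$ and $t_4$;
* $(v,i)$ for $1\le v,i\le h$;
* $(u,v,i)$ for each ordered pair $u,v$ of adjacent vertices of $H$ and each $1\le i<h$.

Join $(u,v,i)$ to $(u,i)$ and to $(v,i+1)$. Join $t_3$ to every $(v,1)$, and $t_4$ to every $(v,h)$. The edges of the upper and lower graphs are *short* and cost one.

Add a source $s$, a sink $t_5$, and three groups of *long* edges of cost $M$:

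* from $s$ to every $\alpha_i$;
* from $\beta_v$ to $(v,i)$, for all $v$ and $i$;
* from every $(u,v,i)$ to $t_5$.

The sinks $t_1,\dots,t_4$ have demand $1/2$, and $t_5$ has demand $h-1$. The supply at $s$ is $h+1$. Thus $p=6$ and $q=4$. We claim that there is a solution of cost at most

$$B=3hM+4h+2$$

if and only if $H$ has a Hamiltonian path.

A walk $v_1,\dots,v_h$ in $H$ determines a path with $2h$ edges in the lower graph:

$$t_3,\ (v_1,1),\ (v_1,v_2,1),\ (v_2,2),\ \dots,\ (v_h,h),\ t_4. \tag{3}$$

Suppose the walk is a Hamiltonian path. Buy one batch on each edge of $U$ and of (3). Buy one batch on each long edge from $s$, from $\beta_{v_i}$ to $(v_i,i)$, and from $(v_i,v_{i+1},i)$ to $t_5$. Fill these long edges, and let every $\alpha_i$ and every $(v_i,i)$ send $1/2$ to each of its two neighbours on its path. This meets the demands at cost $B$.

Conversely, consider a solution of cost at most $B$, with opposite flows cancelled. The three groups of long edges are cuts, across which the net flows are $h+1$, $h$ and $h-1$. So at least $3h$ long batches are bought. Since $M>4h+2$, exactly $3h$ are bought. Every long batch is therefore full and carries flow in the direction listed above.

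Consider the subgraph of edges with noninteger flow. All its edges are short, and each of its components has integer total demand. It therefore connects $t_1$ to $t_2$ in the upper graph, and $t_3$ to $t_4$ in the lower graph. The first connection needs all $2h+2$ edges of $U$.

For the second, give $t_3$, $(v,i)$, $(u,v,i)$ and $t_4$ the ranks $0$, $2i-1$, $2i$ and $2h$. Each edge of the lower graph changes the rank by one. So the connection needs at least $2h$ edges, with equality only for a path of the form (3).

The budget is now exhausted. Exactly one batch is bought on each edge of $U$ and of one path (3), and none on any other short edge. Flow conservation modulo one, starting from $t_1$ and $t_3$, shows that each of these edges carries exactly $1/2$.

It follows that each $\beta_v$ can send at most one unit to the lower graph. The total sent is $h$, so each sends exactly one. In the lower graph, only the $h$ nodes $(v_i,i)$ can pass this flow on, and each can pass on at most one unit. So each $(v_i,i)$ receives one unit, necessarily from $\beta_{v_i}$. Hence $v_1,\dots,v_h$ are distinct and form a Hamiltonian path. All numbers in the construction are polynomial in $h$, which proves strong NP-hardness.

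For the second statement let $H$ be complete, so that $n=\Theta(h^3)$. The solutions of cost $B$ are optimal and span a bounded face of $P(G,b)$. Pass to the subface on which $y$ vanishes on the edges from $t_3$ to $(v,1)$ with $v\neq1$, and from $t_4$ to $(v,h)$ with $v\neq h$. Its vertices encode exactly the Hamiltonian paths from $1$ to $h$.

The sum over $i$ of the $y$ values on the edges from $(u,i)$ to $(u,v,i)$ indicates whether the path steps from $u$ to $v$. After identifying vertices $1$ and $h$, we obtain a linear map of the subface onto the travelling salesman polytope on $h-1$ vertices. Rothvoss [12] proved that every linear system projecting onto this polytope has $2^{\Omega(h)}$ inequalities. Passing to a face or a linear image does not increase the number of inequalities needed, and the bound follows. □

## 6 Related Problems

Consider first two commodities with four distinct terminals. The characterization stated as Theorem 2 of [14] does not hold in general. Take the cycle

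$$s_1,\ m_1,\ s_2,\ m_2,\ t_1,\ m_3,\ t_2,\ m_4$$

with chords $m_1m_3$ and $m_2m_4$. Let all costs be one, $C=4$, and both demands six.

Each commodity can send one unit along each half of the cycle, and two units along each of its two three-edge paths through a chord. Every edge then carries four units, so there is a solution of cost 10. However, both source to sink distances are 3. A tree containing three terminals has at least four edges, and a tree containing all four has at least five. The independent, shared and star solutions of [14] therefore cost at least 12, 11 and 11. This is why we have not relied on that characterization.

Next consider single source design for two demand scenarios that do not occur simultaneously. Guruganesh et al. [6] proved this problem NP-hard, with an unbounded number of terminal locations. Their proof also uses expensive edges and paths with alternating flows, and is the closest precedent we know for Section 5.

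Our construction shows that five sink locations suffice when integer demands are allowed. Let one scenario require a full batch at $t_1$ and $t_3$, and the other a full batch at $t_2$ and $t_4$. Both require $h-1$ batches at $t_5$. A network that supports both scenarios supports their average, which is the instance of Theorem 4. Conversely, the solution built from a Hamiltonian path supports both: let every split node send its whole unit to its earlier neighbour in the first scenario, and to its later neighbour in the second.

Hamm, Jansen and Motiei [7] study a different cable model, in which trees share trenches. They prove W[1]-hardness in the number of terminals and trees, and give polynomial algorithms when these numbers are fixed and the data are unary. In **BT**, hardness already appears at a fixed number of terminals.

The table collects our results. In each row $p$ and $q$ are fixed upper bounds, and there are no flow costs.

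| Terminals $p$ | Fractional terminals $q$ | Complexity | Size of exact formulation |
|---|---|---|---|
| $\le5$ | any | polynomial | polynomial |
| any | $\le3$ | polynomial | polynomial |
| $\ge6$ | $\ge4$ | strongly NP-hard | $2^{\Omega(n^{1/3})}$ in the worst case |

## 7 Conclusions

We have classified batch transshipment with one batch size and no flow costs by its numbers of terminals and fractional terminals. For commodities with a common source there are three regimes. With two commodities, all but boundedly many batches can follow shortest paths between terminals. With three or four this fails, but the problem still has a polynomial algorithm and a polynomial size exact formulation. With five it has no such formulation, and no such algorithm unless P = NP.

The exponents in Theorems 2 and 3 are large, and we have not tried to minimize them. Finding a practical algorithm for three or four commodities remains open.
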